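# Finding high-order interactions with low-order scans in logistic regression models with unbalanced features

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Interactions of order $k$ among $d$ genetic markers are usually sought by scoring about $d^k$ marker sets, for example by their multivariate synergy. This is rarely feasible beyond pairs. We ask what order really has to be scanned.

**Results:** We study logistic regression with independent binary features whose frequencies differ from $1/2$. Let $r$ be one plus the largest Vapnik–Chervonenkis dimension of the family of terms containing a given feature. For instance, $r\le2$ if any two terms share at most one feature, whatever their orders. Every relevant feature has a positive synergy of order at most $r$, for all but finitely many intercepts and also whenever the parameters are rational.

Suppose further that the log-odds are bounded, the nonzero coefficients are bounded away from zero, and the frequencies are bounded away from $0$, $1/2$ and $1$. Assume one of three side conditions: weak effects, sufficiently many purely additive features, or an intercept outside a small exceptional set. Then all interactions can be recovered exactly from $O(\log d)$ samples in time $O(d^r\log d)$. The constants do not depend on $d$, but grow at least exponentially in $k$.

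For statistical query algorithms, the exponent $r$ is optimal under the first condition, and $\lfloor r/2\rfloor$ is necessary under the other two. Without a bound on the log-odds, the exponent $\lfloor k/4\rfloor$ is necessary even when $r\le5$.

**Conclusions:** Under these assumptions, the exponent of the search is set by how the interactions overlap, and not by their order.

**Keywords:** Feature selection, Epistasis, Multivariate synergy, Logistic regression, VC dimension

## Background

A genome-wide association study (GWAS) measures hundreds of thousands of markers, some of which may affect the outcome only jointly [1]. The multivariate synergy [2] and related scores [3] look for such effects by examining every marker set of a given size. With 500,000 markers there are about $10^{11}$ pairs and $10^{31}$ sets of six, so most studies stop at pairs.

Xu, Qian, Yu, Zhang and Cui [4] explained why synergy detects interactions, following work on uniform features with acyclic pairwise interactions [5]. They proved that, as all logistic coefficients tend to zero, the synergy of a set $W$ is to leading order proportional to the square of

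$$\sum_{S\supseteq W}\beta_S\prod_{j\in S\setminus W}(p_j-q_j). \tag{1}$$

Here $\beta_S$ is an interaction coefficient and $p_j,q_j$ are the two frequencies of feature $j$. They applied this formula in cases where only $S=W$ contributes.

Our starting point is the remaining summands. They show that an interaction leaves traces in the synergies of its subsets when the frequencies are unbalanced. For a single interaction this is well known. With several interactions the traces can cancel. Outside the weak-effect limit, the link also creates exponentially many further terms that can take part in the cancellation.

General algorithms for this kind of problem take time $d^{\Theta(k)}$ [6, 7]. Faster methods need extra assumptions. One can postulate heredity, meaning that interactions come with lower-order effects [8]. One can perturb the frequencies [9–11], or the coefficients of a directly observed polynomial [12]. Closest to our model, Shanmugam et al. [13] treat quadratic logistic regression with unbalanced features, under a unique sign condition on the coefficients and for all but finitely many overall scales. The leap exponent [14, 15] describes the query complexity of a given target function, but leaves open how to bound it from the terms of a regression model.

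This paper gives such a bound for interactions of any order, with neither the frequencies nor the interaction coefficients perturbed. The first ingredient is a quantitative heredity property of (1). Its qualitative core is the theorem of Frankl and Pach on null designs [16], and we adapt the degree-reduction argument of [17]. Related logarithmic bounds appear for shifted sparse polynomials [18] and mixtures of subcubes [19]. The second ingredient carries heredity through the link by comparing several baseline risks. It combines the idea of Lewbel's special regressor [20] with classical rational interpolation [21]. The search itself grows a list of large coefficients, as in [10].

## Methods

### System model

Let $X_1,\dots,X_d$ take values in $\{\pm1\}$. They are independent except in Theorem 6. Put $p_j=\Pr(X_j=1)\in(0,1)$, $q_j=1-p_j$ and $\mu_j=p_j-q_j$. We write $x^S=\prod_{j\in S}x_j$ and $\mu^S=\prod_{j\in S}\mu_j$, and $X_{-S}$ denotes the features outside $S$. The binary outcome satisfies

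$$\Pr(Y=1\mid X=x)=g(x)=\sigma(f(x)),\qquad f(x)=\beta_\emptyset+\sum_{S\in\mathcal H}\beta_Sx^S,$$

where $\sigma(u)=1/(1+e^{-u})$. The family $\mathcal H$ consists of the nonempty sets with $\beta_S\ne0$, called *terms*. There are $s$ terms, each of size at most $k$. Let $\mathcal H_i$ be the family of terms containing $i$. Feature $i$ is *relevant* if $\mathcal H_i\neq\emptyset$.

For nonempty $W$, the multivariate synergy, in nats, is

$$\mathcal S(X_W;Y)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}I(X_V;Y).$$

Its order is $|W|$. By independence, it vanishes if $W$ contains an irrelevant feature. Möbius inversion gives

$$I(X_i;Y\mid X_{W\setminus\{i\}})=\sum_{V:\ i\in V\subseteq W}\mathcal S(X_V;Y). \tag{2}$$

For $A$ disjoint from $W$, we define $\mathcal S(X_W;Y\mid X_A)$ by conditioning every mutual information on $X_A$. Both properties persist.

### Detection of features by low-order synergies

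A family *shatters* a set $U$ if every subset of $U$ equals $S\cap U$ for some member $S$. Its Vapnik–Chervonenkis (VC) dimension is the largest size of a shattered set.

**Definition 1** The *scan order* of a relevant feature is $r_i=1+\mathrm{VC}(\mathcal H_i)$. The scan order of the model is $r=\max_ir_i$.

Always $r_i\le\min\{k,\ 1+\log_2|\mathcal H_i|\}$. Our first theorem places no limit on the effect sizes.

**Theorem 2** *Suppose that $p_j\ne1/2$ for every relevant $j$, and let $i$ be relevant. There is a set $V\ni i$ with $|V|\le r_i$ and $\mathcal S(X_V;Y)>0$ in each of the following cases:*

*(a) for all but finitely many values of $\beta_\emptyset$, the other parameters being fixed;*

*(b) whenever all coefficients and frequencies are algebraic numbers, in particular whenever they are rational.*

*For arbitrary real parameters, such a set exists with $|V|\le s$.*

*Proof* This and the later theorems are proved in Additional file 1. □

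**Corollary 3** *In cases (a) and (b), synergies of orders one and two identify exactly the relevant features if any one of the following holds:*

- *any two terms share at most one feature;*
- *any two terms are nested or disjoint;*
- *every feature lies in at most three terms.*

*Proof* If $\mathcal H_i$ shatters $\{j,l\}$, it has four members with traces $\{j,l\}$, $\{j\}$, $\{l\}$ and $\emptyset$. The first two share $i$ and $j$. The second and third intersect without being nested. So each hypothesis gives $r\le2$. □

### Number of samples and time needed for recovery

For finite samples we assume, with $\alpha,\kappa\in(0,1]$, that

$$\max_x|f(x)|\le B,\qquad |\beta_S|\ge\alpha\ \ (S\in\mathcal H),\qquad \delta\le p_j\le1-\delta,\qquad |\mu_j|\ge\kappa\ \ (j\text{ relevant}). \tag{3}$$

From now on $k$ and $r$ may be upper bounds. Put

$$\tau=\alpha\Big(\frac{\kappa}{2r}\Big)^k,\qquad \ell=B+\ln\frac4\tau .$$

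Fix $\lambda\in(0,1]$ and an integer $L\ge e^B\ln(8\ell/\tau)$. We need **any one** of the following conditions.

- **(W) Weak effects.** $B^3\le6\tau$.
- **(P) A polygenic component.** There is a set $A$ of $L$ features, each occurring only in its own main effect, with $|\beta_{\{j\}}|\ge\lambda/L$ for $j\in A$.
- **(G) A typical intercept.** $\beta_\emptyset$ avoids the exceptional set of Lemma 10. This set depends on the other parameters and has Lebesgue measure at most $2k^2s\lambda$.

Condition (W) corresponds to the regime of [4]. Condition (P) restricts the interaction coefficients only through (3), so they may be tuned to cancel.

Under (W) and (G), put $A=\emptyset$. Let $a=|A|$ and

$$\eta=\frac\tau8\ \text{ under (W)},\qquad \eta=\frac{\tau}{16\ell}\Big(\frac\lambda8\Big)^L\ \text{ under (P) and (G)}.$$

**Theorem 4** *Assume (3) and one of (W), (P), (G). Every relevant feature $i\notin A$ lies in a set $V$, disjoint from $A$, with $|V|\le r$ and*
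$$\mathcal S(X_V;Y\mid X_A)\ge(\delta/2)^{a+r}\eta^2 .$$

To recover the terms themselves we use a signed counterpart of the synergy. For a function $h$ of the features, define the *contrast*

$$T_W(h)=2^{-|W|}\sum_{y\in\{\pm1\}^W}y^W\,\mathbb E\,h(y,X_{-W}).$$

Then $T_W(f)$ is exactly (1). For a set $A'$ disjoint from $W$ and $z\in\{\pm1\}^{A'}$, let $g_z$ be $g$ with $x_{A'}$ fixed at $z$. The contrast $T_W(g_z)$ is a signed average of the risks $\Pr(Y=1\mid X_{A'}=z,X_W=y)$. Using empirical risks gives an estimate $\hat T_W(g_z)$.

**Algorithm 1** The inputs are the samples and the constants above. The set $A$ and the frequencies need not be known.

1. Under (P), put $\gamma=\lambda e^{-B}/(4L)$ and $\mathcal P=\{j:|\hat T_{\{j\}}(g)|\ge\gamma/2\}$. Otherwise put $\mathcal P=\emptyset$. Call $W$ *flagged* if $|\hat T_W(g_z)|\ge\eta/2$ for some $A'\subseteq\mathcal P\setminus W$ with $|A'|\le a$ and some $z\in\{\pm1\}^{A'}$.
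2. Start a list with the empty set. For each listed set, try every way of adding between one and $r$ features. List each result that is flagged and has size at most $k$. Continue until every listed set has been processed.
3. Let $\mathcal D$ consist of all subsets of listed sets. On fresh samples, fit the logistic model with terms $\mathcal D$, constraining the Euclidean norm of the coefficients to be at most $B$. Output the nonempty sets whose fitted coefficient exceeds $\alpha/2$ in absolute value.

The next theorem is our main result.

**Theorem 5** *Assume (3) and one of (W), (P), (G). Let $0<\varepsilon<1/2$ and $K=e^B\eta^{-1}\delta^{-(k+a)}$. There is an absolute constant $c$ such that, with probability at least $1-\varepsilon$, Algorithm 1 outputs exactly $\mathcal H$ and estimates every coefficient within $\alpha/3$, using at most*
$$K^c\ln(d/\varepsilon)\ \text{ samples and }\ a^{4a}K^c\,d^{\,r}\ln(d/\varepsilon)\ \text{ arithmetic operations.}$$
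*The factor $a^{4a}$ is absent if $A$ is empty or known.*

Fix $B,\kappa,\delta,\lambda,r$ and take the least admissible $L$. Then $L=O(k+\ln(1/\alpha))$ and $K=(2^k/\alpha)^{O(1)}$. Under (P) with known $A$, the running time is therefore polynomial in $d$ and $1/\alpha$ even for $k=O(\log d)$.

Under (G), making the exceptional measure at most $\rho$ requires $\lambda=\rho/(2k^2s)$. This gives $K=(2ks/\rho)^{O(k+\ln(1/\alpha))}$.

### Dependent features

Feature selection extends to dependent features when their joint law is known.

**Theorem 6** *Let $X$ have a known law in which each value of each feature has probability at least $\delta$ given all other features. Assume that:*

- *$|f|\le B$, and $|\beta_S|\ge\alpha$ for every term;*
- *each feature lies in at most $\Delta$ terms;*
- *$|\mathbb EX^V|\ge\kappa_0>0$ for every subset $V$ of a term;*
- *(P) holds with $\tau=\alpha\kappa_0$, and $A$ is known.*

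*Put $r'=1+\lfloor\log_2\Delta\rfloor$. A scan of the sets of at most $r'$ features outside $A$ finds exactly the relevant features, with probability at least $1-\varepsilon$, from*
$$O\big(\eta^{-2}\delta^{-2(L+r')}(L+r'\ln d+\ln(1/\varepsilon))\big)$$
*samples.*

For example, suppose the features are independent given a latent population label, as in the simulations of [4]. If each conditional mean keeps its sign and has magnitude at least $\kappa$, one can take $\kappa_0=\kappa^k$.

## Results

We now examine how far these guarantees can be improved. All results here are analytical.

### Sharpness of the scan order

*The order $r_i$ is attained.* Let
$$f=\beta_\emptyset+x_0\prod_{j=1}^v\frac{y_j-y_j'}2,$$
where the features $y_j$ and $y'_j$ have equal frequencies. Then $|\mathcal H_0|=2^v$ and $r_0=v+1$. The difference $g(1,\cdot)-g(-1,\cdot)$ is a multiple of the product, so it averages to zero over any one pair. By (2), every synergy of order at most $v$ containing feature $0$ vanishes, for every intercept.

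*The exceptions in Theorem 2 occur.* Let $f=x_0x^U+h(x_U)$ with $|U|=k-1$, so that $r_0=1$. For small $c_0>0$ we can choose $h$ to satisfy
$$\sigma(h+1)-\sigma(h-1)=c_0/\Pr(X_U=x_U).$$
Then $g(1,\cdot)-g(-1,\cdot)=c_0x^U/\Pr(X_U=x_U)$, which averages to zero over any one feature of $U$. So feature $0$ has no nonzero synergy of order below $k$.

### Lower bounds for statistical query algorithms

A statistical query algorithm [22] adaptively chooses functions $\phi$ with $|\phi|\le1$ and receives $\mathbb E\phi(X,Y)$ up to an adversarial error $\xi\in(0,1)$. This covers screening based on estimated contingency tables. Steps 1 and 2 of Algorithm 1 find exactly the relevant features with $O(d^r)$ such queries, and with $\xi$ independent of $d$.

**Theorem 7** *Fix $t\ge1$ and let $d\to\infty$. In each case below there is a family of models with independent features on which finding the relevant features with probability $2/3$ requires $\Omega(\xi^2d^t)$ statistical queries.*

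*(a) $r\le t$, all frequencies equal any given $p\neq1/2$, and (3) and (W) hold.*

*(b) $r\le2t$ and the frequencies lie in $\{2/3,3/4\}$. The intercept and a fixed set of additive features may be prescribed, so (3) and either (P) or (G) can be arranged.*

*(c) $r\le5$, $k\le4t$, $s\le32t$, the frequencies lie in $\{2/3,3/4\}$, and the log-odds are as large as $O(t\ln(4/\xi))$.*

Part (a) matches the exponent of Theorem 5. Part (c) shows that no comparable query bound holds uniformly over effect sizes. In that family the outcome is nearly determined by $O(t)$ features and carries nearly one bit about them, so the obstacle is the search.

## Discussions

Heredity is usually imposed on an interaction model as an assumption. For unbalanced features, Lemma 8 below derives a form of it: a large contrast of order above $r$ has a large subcontrast with at most $r$ features removed. Under (P), ordinary additive loci then reveal these contrasts, because they expose the interactions at several baseline risks.

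The results have three limitations. First, the constants are large, and their exponent grows like $e^B$. Some exponential dependence on $k$ is inherent in a low-order scan, since a single term $S$ gives contrasts proportional to $\mu^{S\setminus W}$. Second, Theorem 6 needs the law of the features and selects features only. Third, we have not determined whether Theorem 5 holds under (3) alone. The second example above hides one feature of scan order one, but it does not keep the scan order of the whole model small.

## Conclusions

For independent unbalanced features, the VC dimension of the terms through a feature bounds the order at which synergy detects it, apart from finitely many intercepts. Under (3) and any one of (W), (P), (G), the whole model can be recovered in time $O(d^r\log d)$, with the interaction order entering only the constant. Statistical query lower bounds match this exponent under (W), and show that the dependence on the size of the log-odds cannot be removed.

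## Additional file 1: Lemmas and proofs

For nonempty $W$, the contrast $T_W$ is integration against a signed measure of total mass $0$ and total variation $1$. Taylor expansion of a multilinear polynomial at $\mu$ gives

$$h(x)=\sum_WT_W(h)\prod_{j\in W}(x_j-\mu_j),\qquad \mathbb Eh^2=\sum_WT_W(h)^2\prod_{j\in W}4p_jq_j. \tag{4}$$

Under (3), $4p_jq_j\ge2\delta$.

### Heredity of the contrasts

**Lemma 8** *Let $f$ be any multilinear polynomial whose relevant features have $|\mu_j|\ge\kappa>0$. Let $i\in W$ be relevant, with $|W|>r_i$. There is a set $W'$ with $i\in W'\subsetneq W$, $|W\setminus W'|\le r_i$ and*
$$|T_{W'}(f)|\ge\Big(\frac\kappa{2r_i}\Big)^{|W\setminus W'|}|T_W(f)|.$$

*Proof* We may assume $T_W(f)\ne0$, so all features of $W$ are relevant. Choose $U\subseteq W\setminus\{i\}$ with $|U|=r_i$, and put $R=W\setminus U$. Since $\mathcal H_i$ does not shatter $U$, some $V\subseteq U$ is not the trace on $U$ of any term containing $i$.

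Put $m(Q)=\mu^QT_Q(f)=\sum_{S\supseteq Q}\beta_S\mu^S$. Since $i\in R$, inclusion–exclusion gives

$$\sum_{V\subseteq Q\subseteq U}(-1)^{|Q\setminus V|}m(R\cup Q)=\sum_{S\supseteq R,\ S\cap U=V}\beta_S\mu^S=0 .$$

Isolating $Q=U$ and dividing by $|\mu^W|$ yields

$$|T_W(f)|\le\sum_{\emptyset\ne D\subseteq U}\kappa^{-|D|}|T_{W\setminus D}(f)|.$$

If no $W'=W\setminus D$ satisfied the claim, we would get $1\le(1+1/(2r_i))^{r_i}-1\le\sqrt e-1$, which is false. □

If a term $S$ is maximal under inclusion, then $T_S(f)=\beta_S$. For each such $S$ and each $i\in S$, iterating Lemma 8 gives a chain

$$S=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_n\ni i .$$

Each step removes at most $r_i$ features, $|W_n|\le r_i$, and every $T_{W_l}(f)$ is nonzero. Fix one chain for each pair $(S,i)$ and call its members *chain sets*. There are at most $k^2s$ of them. Under (3), each satisfies $|T_W(f)|\ge\tau$. Every relevant feature lies in a maximal term, and so has a chain.

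### Passing through the link

Let $\omega$ be a finitely supported signed measure on $\mathbb R$ with total mass $0$, and put $\Gamma(b)=\int\sigma(u+b)\,d\omega(u)$. Since $\int_{\mathbb R}[\sigma(u+b)-\sigma(b)]\,db=u$, we have

$$\int_{\mathbb R}\Gamma(b)\,db=\int u\,d\omega(u). \tag{5}$$

**Lemma 9** *Suppose that $\omega$ has total variation at most $1$ and $|\int u\,d\omega|\ge\tau$, where $0<\tau\le1$. Take $\ell,L,\lambda$ as in Methods. Let $b_0<\dots<b_L$ have consecutive gaps at least $2\lambda/L$, and suppose $|u+b_l|\le B$ for all $l$ and all $u$ in the support of $\omega$. Then*
$$\max_l|\Gamma(b_l)|\ge\frac\tau{16\ell}\Big(\frac\lambda8\Big)^L .$$

*Proof* From $\sigma(u)\le e^u$, $1-\sigma(u)\le e^{-u}$ and the zero mass of $\omega$, we get $|\Gamma(b)|\le e^{B-|b-b_0|}$. So the region $|b-b_0|>\ell$ contributes at most $\tau/2$ to (5). Hence some $b^*$ has $|\Gamma(b^*)|\ge\tau/(4\ell)$. We may assume that $b^*$ is none of the $b_l$.

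Put $w=e^u$, $v=e^{-b^*}$ and $v_l=e^{-b_l}$. Let
$$\Pi(w)=\prod_{l=0}^L\frac{w-v_l}{w+v_l},$$
and let $\Pi_l$ be this product without factor $l$. Since $\Pi(-v)\Pi(v)=1$, the function $(1-\Pi(w)\Pi(v))/(w+v)$ has no pole at $w=-v$. It vanishes at infinity and has simple poles at the points $-v_l$. Its partial fraction expansion, multiplied by $v$, gives

$$\frac v{w+v}=\sum_{l=0}^L\frac{2v}{v+v_l}\,\frac{\Pi_l(v)}{\Pi_l(v_l)}\,\frac{v_l}{w+v_l}+\frac v{w+v}\,\Pi(w)\Pi(v). \tag{6}$$

Here $v/(w+v)=1-\sigma(u+b^*)$ and $v_l/(w+v_l)=1-\sigma(u+b_l)$. Both $|\Pi(v)|$ and $|\Pi_l(v)|$ are at most $1$. On the support of $\omega$,

$$|\Pi(w)|=\prod_l\Big|\tanh\frac{u+b_l}2\Big|\le(1-e^{-B})^L\le\frac\tau{8\ell}.$$

Integrating (6) against $\omega$ therefore gives

$$\frac\tau{8\ell}\le2\max_l|\Gamma(b_l)|\sum_l\frac1{|\Pi_l(v_l)|}.$$

Finally, $\tanh x\ge3x/4$ on $[0,1]$, so
$$|\Pi_l(v_l)|\ge\prod_{j\neq l}\tanh\frac{\lambda|j-l|}L\ge\Big(\frac{3\lambda}{4L}\Big)^L l!\,(L-l)!.$$
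The sum of the reciprocals is at most $(4L/(3\lambda))^L2^L/L!\le(8e/(3\lambda))^L\le(8/\lambda)^L$. □

**Lemma 10** *Assume (3). There is an exceptional set of intercepts, of measure at most $2k^2s\lambda$, such that the following holds under any one of (W), (P), (G). For every chain set $W$ disjoint from $A$, some $z\in\{\pm1\}^A$ has $|T_W(g_z)|\ge\eta$.*

*Proof* Under (W), the bound $|\sigma(u)-\frac12-\frac u4|\le|u|^3/48$ gives $|T_W(g)|\ge\tau/4-B^3/48\ge\tau/8$.

Under (P), write $f=\sum_{j\in A}\beta_{\{j\}}x_j+F(x_{-A})$. Start from the $x_A$ minimizing the first sum and flip its coordinates one at a time. This produces values $z_0,\dots,z_L$ whose sums $b_0<\dots<b_L$ have gaps at least $2\lambda/L$. Let $\omega$ be the image under $F$ of the signed measure defining $T_W$. Then $\int u\,d\omega=T_W(f)$ and $\Gamma(b_l)=T_W(g_{z_l})$, so Lemma 9 applies.

For (G), define $\omega$ in the same way with $F=f-\beta_\emptyset$. Let $E_W$ be the set of $b$ with $\max|b+F|\le B$ and $|\Gamma(b)|<\eta$. If $E_W$ had measure above $2\lambda$, averaging would give $L+1$ of its points congruent modulo $2\lambda/L$. This contradicts Lemma 9. Take the union of the $E_W$ over all chain sets as the exceptional set. □

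### Proof of Theorem 2

Suppose $i\in W$ and $T_W(g)\ne0$. Then $\Pr(Y=1\mid X_W)$ depends on $X_i$, so the left side of (2) is positive. Hence some $V$ with $i\in V\subseteq W$ has positive synergy. It suffices to find such a $W$.

For (a) and (b), let $W$ be the last set of a chain for $i$. Thus $|W|\le r_i$ and $T_W(f)\ne0$.

(a) The contrast $T_W(g)$ is a rational function of $e^{\beta_\emptyset}$. By (5), its integral over $\beta_\emptyset$ is $T_W(f)\ne0$. So it has finitely many zeros.

(b) We use the Lindemann–Weierstrass theorem [23]: if algebraic numbers $\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$, then $e^{\theta_1},\dots,e^{\theta_n}$ are algebraically independent over the algebraic numbers.

Let $\theta_1,\dots,\theta_n$ be a $\mathbb Z$-basis of the additive group generated by the values of $f$. For real $t$,
$$T_W(\sigma(tf))=Q(e^{t\theta_1},\dots,e^{t\theta_n}),$$
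where $Q$ is a rational function with algebraic coefficients, defined at all positive arguments. If $T_W(g)=0$, algebraic independence makes $Q$ identically zero. Differentiating at $t=0$ then gives $T_W(f)/4=0$, a contradiction.

For arbitrary parameters, $g$ is a function of the $s$ monomials $x^S$. So the terms of its multilinear expansion are symmetric differences of terms of $f$, and at most $2^{s-1}$ of them contain $i$. At least one does, since $\sigma$ is injective. The chain construction applied to the polynomial $g$ gives $W\ni i$ with $|W|\le s$ and $T_W(g)\neq0$. □

### Proof of Theorem 4

Let $W$ be the last set of a chain for $i$. It is disjoint from $A$. By Lemma 10, two cells of the table of $X_{A\cup W}$ that differ only in $X_i$ have risks differing by at least $2\eta$.

Their common values of the other features have probability at least $\delta^{a+|W|-1}$. Given those values, Pinsker's inequality bounds the information between $X_i$ and $Y$ below by $2p_iq_i(2\eta)^2\ge4\delta\eta^2$. Thus
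$$I(X_i;Y\mid X_A,X_{W\setminus\{i\}})\ge4\delta^{a+|W|}\eta^2.$$
The conditional form of (2) has $2^{|W|-1}$ summands, and the largest satisfies the claim. □

### Proof of Theorem 5

*Estimation.* Put $\xi=\eta\delta^{k+a}/16$. There are at most $(2d+1)^{k+a}$ cells $\{X_U=y\}$ with $|U|\le k+a$. By Hoeffding's inequality, $K^{O(1)}\ln(d/\varepsilon)$ samples estimate every $\Pr(X_U=y)$ and $\Pr(X_U=y,Y=1)$ within $\xi$, with probability $1-\varepsilon/2$. Each cell has probability at least $\delta^{k+a}$. So every risk, and hence every contrast used, is estimated within $\eta/4$. We work on this event.

*The pool.* Under (P), $\sigma'\ge e^{-B}/4$ on $[-B,B]$ gives $|T_{\{j\}}(g)|\ge\gamma$ for $j\in A$. Since $L\ge e^B$, we have $\gamma\ge\lambda/(4L^2)\ge\eta$. Thus $A\subseteq\mathcal P$, and the singletons of $A$ are flagged.

Every $j\in\mathcal P$ has $|T_{\{j\}}(g)|\ge\gamma/4$, so (4) gives $|\mathcal P|\le128L^4/(\delta\lambda^2)$. The number of pairs $(A',z)$ is at most $(2|\mathcal P|+1)^a\le a^{4a}K^{O(1)}$. If $A$ is known, take $\mathcal P=A$ instead.

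*No term is missed.* By Lemma 10, all remaining chain sets are flagged. Step 2 reaches each maximal term by climbing one of its chains. Hence $\mathcal H\subseteq\mathcal D$.

*The list is short.* A flagged set $W$ has $|T_W(g_z)|\ge\eta/4$ for some $(A',z)$. In particular, it contains only relevant features. By (4),
$$T_W(g_z)=\sum_{A''\subseteq A'}T_{W\cup A''}(g)\prod_{j\in A''}(z_j-\mu_j).$$
So $W$ lies in a set $U$ with $|U|\le k+a$ and $|T_U(g)|\ge\eta/(4\cdot3^a)$. By (4), there are at most $16\cdot9^a\eta^{-2}(2\delta)^{-(k+a)}$ such sets $U$. Therefore
$$|\mathcal D|\le M:=16\cdot9^a\eta^{-2}\delta^{-(k+a)}=K^{O(1)}.$$
Step 2 examines at most $Md^r$ sets, which gives the time bound for the search.

*The fit.* The true coefficient vector is feasible, since $\sum_S\beta_S^2=2^{-d}\sum_xf(x)^2\le B^2$. The regressor vectors have norm at most $\sqrt M$.

We use the standard bound for linear predictors [24, Theorem 26.12]. For a 1-Lipschitz loss bounded by $c_1$, with probability $1-\varepsilon'$, every feasible vector has expected loss at most its empirical loss on $N$ samples plus
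$$2B\sqrt{M/N}+c_1\sqrt{2\ln(2/\varepsilon')/N}.$$
For the logistic loss, $c_1=1+B\sqrt M$. Together with Hoeffding's inequality at the true vector, this shows that, with probability $1-\varepsilon/2$, the fit $\hat f$ has excess loss
$$\zeta=O\big(c_1\sqrt{\ln(8/\varepsilon)/N}\big).$$

Put $h=\hat f-f$. The excess loss at $x$ is the Bregman divergence of $\ln(1+e^u)$ between $\hat f(x)$ and $f(x)$. It is at least $e^{-B-1}\min\{1,h(x)^2\}/8$. Since $|h|\le2B\sqrt M$, we get
$$\mathbb Eh^2\le8e^{B+1}(1+2B\sqrt M)^2\zeta.$$
By (4), each monomial coefficient of $h$ has magnitude at most $\sum_{W\in\mathcal D}|T_W(h)|\le M\delta^{-k/2}(\mathbb Eh^2)^{1/2}$.

As $1/\alpha\le K$, an excess loss of $K^{-O(1)}$ makes this at most $\alpha/3$. That accuracy needs $K^{O(1)}\ln(1/\varepsilon)$ samples and $K^{O(1)}$ steps of projected gradient descent. Thresholding at $\alpha/2$ then returns $\mathcal H$. □

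### Proof of Theorem 6

For $U$ disjoint from $A$, nonempty $V\subseteq U$ and $z\in\{\pm1\}^A$, put

$$C_z(U,V)=2^{-|U|}\sum_{y\in\{\pm1\}^U}y^V\,\mathbb E\,g(z,y,X_{-(A\cup U)}),$$

with the expectation under the marginal law. This vanishes if $V$ contains an irrelevant feature. It is the mean of the statistic
$$\frac{2^{-|U|}X^V\,\mathbf 1\{Y=1,\ X_A=z\}}{\Pr(X_{A\cup U}\mid X_{-(A\cup U)})},$$
whose magnitude is at most $\delta^{-(L+|U|)}$.

Let $i\notin A$ be relevant. Start with $U=\{i\}$ and the family $\mathcal H_i$. While two or more terms remain, add to $U$ a feature that splits them, and keep the smaller part. We end with $|U|\le r'$ and a single term $S$. It is the only term whose trace on $U$ is $V=S\cap U$.

Apply the functional defining $C_z(U,V)$ to $F=f-\sum_{j\in A}\beta_{\{j\}}x_j$. The value is $\beta_S\mathbb EX^{S\setminus U}$, of magnitude at least $\tau$. The functional has mass $0$ and total variation $1$. So, as in Lemma 10, some $z$ has $|C_z(U,V)|\ge\eta$.

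By Hoeffding's inequality, the stated sample size estimates all of these at most $2^L(2d+1)^{r'}$ quantities within $\eta/4$. Output $A$ together with the features of every $V$ that has an estimate of magnitude at least $\eta/2$. □

### Proof of Theorem 7

*A general bound.* We use the orthogonality method of [25]. Apart from boundedly many features, divide the features into $D=\Theta(d)$ identically distributed blocks. Let $g_0$ be a reference risk function. For each set $R$ of $n$ blocks, let $g_R$ be a risk function such that every $W$ with $T_W(g_R-g_0)\ne0$ meets at least $t$ blocks and meets no block outside $R$.

Given a query $\phi$, put $\phi_1(x)=\phi(x,1)-\phi(x,-1)$, so that $\mathbb E\phi_1^2\le4$. The means of $\phi$ under $g_R$ and $g_0$ differ by $\mathbb E[(g_R-g_0)\phi_1]$. By Cauchy–Schwarz, the square of this difference is at most the part of $\mathbb E\phi_1^2$ carried, in (4), by sets $W$ of the kind just described.

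For uniformly random $R$, a fixed $W$ is of that kind with probability at most $(n/D)^t$. So the difference exceeds $\xi/2$ with probability at most $16\xi^{-2}(n/D)^t$.

Suppose the true risk is uniformly within $\xi/4$ of $g_R$, and its relevant features determine $R$. Let the oracle answer according to $g_0$ whenever this is allowed. An algorithm making $Q$ queries then succeeds with probability at most $16Q\xi^{-2}(n/D)^t+1/\binom Dn$. Hence $Q=\Omega(\xi^2d^t)$. It remains to construct the three families.

(a) Take single features as blocks, $n=t$, $g_0=\frac12$ and $g_R=\frac12+\epsilon\prod_{j\in R}(x_j-\mu_j)$. All terms lie in $R$, so $r\le t$. The log-odds are $4\epsilon\prod_{j\in R}(x_j-\mu_j)+O(\epsilon^3)$. Thus $B$, $\alpha$ and $\tau$ can all be taken of order $\epsilon$, and (W) holds for small $\epsilon$.

(b) Take blocks of two features with frequencies $2/3$ and $3/4$, and $n=t$. On a block, let $\psi$ equal $1$ if both features are $1$, and $-1$ otherwise. Then $\mathbb E\psi=0$. Put $f=b(x_A)+\prod_R\psi$, where $b$ is any fixed affine function of features outside the blocks. We have $r\le k\le2t$. With $g_0=\frac12[\sigma(b+1)+\sigma(b-1)]$, the difference $\sigma(f)-g_0$ is a function of $x_A$ times $\prod_R\psi$, as required.

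(c) Take blocks $(x_1,x_2,x_3)$ with frequencies $3/4,2/3,2/3$, and $n=2t-1$. Split the eight values of a block into two classes.

| Class | Values | Probabilities × 36 | Monomial | Its values |
|---|---|---|---|---|
| 1 | $+++,\ -++,\ +-+,\ -+-$ | $12,\ 4,\ 6,\ 2$ | $x_1x_2$ | $+,-,-,-$ |
| 2 | $++-,\ --+,\ +--,\ ---$ | $6,\ 2,\ 3,\ 1$ | $x_2$ | $+,-,-,-$ |

Each monomial has mean zero on its own class. For $j=1,2$, let $N_j$ count the blocks of $R$ in class $j$. Let $\chi_j$ be the product of the monomial of class $j$ over all blocks of $R$. Put
$$h=N_1\chi_1+N_2\chi_2.$$
This is an odd integer, and its sign is $\chi_j$ for the majority class $j$.

Write $\operatorname{sign}h$ as a sum over the $2^n$ assignments of classes to the blocks of $R$. Each summand is a product over blocks of a class indicator times the monomial of the majority class. At least $t$ of its factors have mean zero. So $g_R=(1+\operatorname{sign}h)/2$ and $g_0=\frac12$ have the required property. Also $h$ is nonconstant and symmetric in the blocks of $R$, so its relevant features determine $R$.

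Take $f=h\ln(4/\xi)$. Then $|\sigma(f)-g_R|\le\xi/4$.

Every term differs from the support of $\chi_1$ or $\chi_2$ within one block only. Hence $s\le16n\le32t$ and $k\le2n+1\le4t$. Finally, consider five features meeting the blocks in sizes $u_1,u_2,\ldots\le3$. The terms have at most $2(1+\sum_l(2^{u_l}-1))\le22$ traces on them. Since $22<32$, no five features are shattered, and $r\le5$. □

## Abbreviations

GWAS: Genome-wide association study; VC: Vapnik–Chervonenkis
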